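\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Nonconvex Asynchronous Federated Learning With One Outdated Gradient per Upload: Minimax Complexity Over Random Access and TDMA Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study asynchronous federated learning (FL) with $N$ devices that share one channel. Each upload carries one exact local gradient, and a device receives a new model only in reply to its own channel access, so a typical gradient is about $N$ rounds old. The local losses are $L$-smooth and nonconvex, the initial gap is at most $\Delta$, the gradient heterogeneity is at most $\Gamma$, and the dimension is unrestricted. We determine, up to universal constants, how many rounds the best randomized algorithm needs to find an $\epsilon$-stationary point. Under uniform random access, with a computation time of $d$ rounds, the answer is
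\[
\Theta\Big(\big(d+\min\{N^{2/3},\sqrt N(1+\Gamma/\epsilon)\}\big)L\Delta/\epsilon^2\Big),
\]
provided that $L\Delta/\epsilon^2$ is at least a constant times $N^{1/3}\log N$. Under time-division multiple access (TDMA) it is $\Theta((d+N)L\Delta/\epsilon^2)$, although the mean time between two accesses of a device is the same. The factor $N^{2/3}$ is polynomially larger than the factor $\sqrt N$ that is optimal for fresh gradients. We also examine intentional delay, in which a device receives its model later. Once $\Gamma/\epsilon$ exceeds a constant, it gains at most a constant factor under TDMA. Under random access it lowers $N^{2/3}$ to $\mathcal{O}(\sqrt N\log^{3/2}N)$, apart from a start-up cost of $\mathcal{O}(N\log N)$ rounds.
\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that stay on edge devices \cite{mcmahan}. When many devices share one wireless channel, they must upload one after another. Asynchronous FL keeps the channel busy by letting the other devices compute in the meantime. The price is that every update is computed from an outdated model.

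Song and Hong \cite{song} asked how the communication protocol affects this price. They studied time-division multiple access (TDMA) with $N$ devices. When the model is updated after every upload, each update is $N-1$ rounds old. They also proposed an intentional delay, which postpones the reception of the model in order to reduce staleness. Their analysis is an upper bound for one update rule. It leaves open how fast any algorithm can learn under a given protocol, and how much intentional delay can gain.

Several studies give upper bounds for nonconvex asynchronous learning with heterogeneous data \cite{koloskova,mishchenko,wang,ringleader}. Their guarantees contain a term that is linear in the delay or in the number of working devices. With $Q=L\Delta/\epsilon^2$, this term is of order $NQ$ in our setting. With fresh gradients, variance reduction needs only $\mathcal{O}(N+\sqrt NQ)$ gradients \cite{spider,page}. With delays of at most $\tau$, the bound $\mathcal{O}(N+(\sqrt N+\min\{\tau,N-1\})Q)$ was obtained in \cite{jiang}, which is again of order $NQ$ when $\tau$ is of order $N$. The work closest to our model is that of Glasgow and Wootters \cite{glasgow}, in which a random device uploads a stale gradient in each round. For strongly convex losses they proved that the condition number is multiplied by at most $\sqrt N$. They attributed the gain to devices that happen to be drawn twice in quick succession.

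Two kinds of lower bounds are available. Finite-sum bounds give $\Omega(N+\sqrt NQ)$ even for fresh gradients \cite{peng}. Depth arguments count the gradients that can be computed one after another \cite{woodworth,tyurin}. Under random access, some device returns within about $\sqrt N$ rounds, so these arguments also stop at $\sqrt NQ$.

We show that the complexity under random access lies strictly between $\sqrt NQ$ and $NQ$ when the data are sufficiently heterogeneous. To cancel the offset of a device, the server needs two gradients from it at nearby models. With outdated updates this takes three accesses, and the first triple occurs after about $N^{2/3}$ rounds. The main work is to prove that no algorithm avoids this wait. Our contributions, for smooth nonconvex local losses, one exact gradient per upload and sufficiently large $Q$, are as follows.
\begin{itemize}
\item For random access without intentional delay, we prove the lower bound $\Omega((d+\min\{N^{2/3},\sqrt N(1+\Gamma/\epsilon)\})Q)$. It applies to all randomized algorithms, even if they know the access sequence in advance. To our knowledge, it is the first lower bound for this model that exceeds both bounds above.
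\item We give an algorithm that matches this bound up to a universal constant.
\item We show that the complexity under TDMA is $\Theta((d+N)Q)$. Hence the mean staleness does not determine the complexity.
\item We show that intentional delay does not change this order under TDMA once $\Gamma/\epsilon$ exceeds a constant. Under random access with $d\le\sqrt N$ and $\Gamma\ge N^{1/6}\epsilon$, it gains a factor of at least $N^{1/6}$, up to logarithms.
\end{itemize}

Section \ref{sec:model} sets up the model, and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:conv} proves the matching bounds. Section \ref{sec:id} treats TDMA and intentional delay, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

A server and $N\ge2$ devices seek a stationary point of the global loss
\begin{align}
f(\bw)=\frac1N\sum_{n=1}^N f_n(\bw),
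\end{align}
where $f_n$ is the local loss of device $n$. A \emph{job} is a model $\bw$ that the server gives to a device $n$, and its \emph{result} is $\nabla f_n(\bw)$. A device holds at most one job, and a new job replaces the old one. Computation takes $d\ge0$ rounds: a job issued at the end of round $k$ can be uploaded from round $k+d+1$ on.

In round $k=1,2,\dots$, one device $n_k$ accesses the channel and uploads its result if it is ready. A downlink transmission follows. If each transmission takes $r$ time slots, as in \cite{song}, then $K$ rounds take $2rK$ slots. We consider two access protocols.
\begin{itemize}
\item \emph{TDMA:} the devices access the channel in a fixed cyclic order.
\item \emph{Random access:} $n_1,n_2,\dots$ are independent and uniform on $\{1,\dots,N\}$.
\end{itemize}
Random access models symmetric contention, as well as scheduling of the best channel under independent, identically distributed fading. For $d=0$ it also describes devices with independent exponential computation times of equal mean \cite{mitliagkas,glasgow}. Under both protocols, two accesses of a device are $N$ rounds apart on average.

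We also consider two downlink rules.
\begin{itemize}
\item \emph{Reply-only:} at the end of round $k\ge1$, the server may give a job only to device $n_k$. At the end of round $0$, it may give a job to every device.
\item \emph{Intentional delay:} at the end of any round, the server may give jobs to any devices.
\end{itemize}
The first rule is that of \cite[Algorithm 1]{song} with group size one. The second contains \cite[Algorithms 1 and 2]{song} for every group size and every delay.

An algorithm chooses the jobs, and an output $\hat\bw$ after round $K$, as arbitrary measurable functions of a random seed and of everything it has observed. Its memory and computation are unrestricted. Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

\section{Asynchronous Federated Learning Over a Random Access Channel}\label{sec:alg}

Suppose that the server has just formed a model $\bw$ and wants $\nabla f_n(\bw)-\nabla f_n(\bw')$ for some device $n$. Under the reply-only rule, it can hand out $\bw$ at a first access, collect the result and hand out $\bw'$ at a second, and collect again at a third. Within $V\ll N$ rounds, the number of devices with three accesses is of order $V^3/N^2$. For example, when $N=10^6$, the first such device appears after roughly $10^4$ rounds, whereas TDMA needs $2\cdot10^6$.

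\begin{lemma}\label{lem:batch}
Consider random access, and let $1\le b\le N/64$ be an integer. The server can obtain the gradients of a uniformly random set of $b$ devices, independent of the past, in the following expected numbers of rounds:
\begin{enumerate}
\item $\mathcal{O}(d+N^{2/3}b^{1/3})$ at two given models under the reply-only rule;
\item $\mathcal{O}(d+\sqrt{Nb})$ at one given model under the reply-only rule, or at two given models with intentional delay.
\end{enumerate}
Under either rule, it can obtain $\nabla f$ at a given model in $\mathcal{O}(d+N\log N)$ expected rounds.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:batch}.
\end{IEEEproof}

Since the cost grows only as $b^{1/3}$, it pays to use small batches often and large batches rarely. Algorithm \ref{alg:main} does so. Its estimator is the nested estimator of \cite{snvrg}, in a binary-tree form like that of \cite{asi}, and its normalized step is that of \cite{spider}.

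\begin{algorithm}[h]
\caption{Nested Asynchronous Federated Learning}\label{alg:main}
\begin{algorithmic}[1]
\State Input: step length $\delta$, number of steps $R$, depth $J$, batch sizes $b_0,\dots,b_{J-1}$, and $\bw_0=\mathbf 0$
\For{$t=0,\dots,R-1$}
\If{$2^J$ divides $t$}
\State Obtain $\bv_t=\nabla f(\bw_t)$
\Else
\State Let $2^\ell$ be the largest power of two that divides $t$, and let $t'=t-2^\ell$
\State Obtain the gradients at $\bw_t$ and $\bw_{t'}$ of a random set $\mathcal S_t$ of $b_\ell$ devices
\State $\bv_t=\bv_{t'}+b_\ell^{-1}\sum_{n\in\mathcal S_t}\big(\nabla f_n(\bw_t)-\nabla f_n(\bw_{t'})\big)$
\EndIf
\State $\bw_{t+1}=\bw_t-\delta\bv_t/\|\bv_t\|$, with no move if $\bv_t=\mathbf 0$
\EndFor
\State Output $\hat\bw$ drawn uniformly from $\bw_0,\dots,\bw_{R-1}$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We work under the following assumptions.

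\begin{assumption}\label{as:smooth}
Every $\nabla f_n$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}
The initial gap satisfies $f(\mathbf 0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:het}
For all $n$ and $\bw$, $\|\nabla f_n(\bw)-\nabla f(\bw)\|\le\Gamma$. We allow $\Gamma=\infty$.
\end{assumption}

For a given protocol and downlink rule, let $K^*$ be the least $K$ with the following property. In every dimension, some $K$-round algorithm achieves $\|\nabla f(\hat\bw)\|\le\epsilon$ with probability at least $2/3$ on every instance that satisfies Assumptions \ref{as:smooth}--\ref{as:het}. We write
\begin{align}
Q=\frac{L\Delta}{\epsilon^2},\qquad h=\min\Big\{N^{1/3},\,1+\frac{\Gamma^2}{\epsilon^2}\Big\}.
\end{align}
Note that $\sqrt{Nh}$ is within a factor $\sqrt2$ of $\min\{N^{2/3},\sqrt N(1+\Gamma/\epsilon)\}$.

\subsection{Upper Bound}

\begin{lemma}\label{lem:descent}
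Let $\delta=\epsilon/(48L)$ and $R=\lceil576Q\rceil$. If the normalized steps use estimates with $\E\|\bv_t-\nabla f(\bw_t)\|^2\le3L^2\delta^2$, then $\E\|\nabla f(\hat\bw)\|\le\epsilon/6$. The estimates of Algorithm \ref{alg:main} satisfy this condition if $\sum_{\ell<J}4^\ell/b_\ell\le3$.
\end{lemma}
\begin{IEEEproof}
Let $\be_t=\bv_t-\nabla f(\bw_t)$. Smoothness gives
\[
f(\bw_{t+1})\le f(\bw_t)-\delta\|\nabla f(\bw_t)\|+2\delta\|\be_t\|+L\delta^2/2 .
\]
Summing over $t$ yields $\E\|\nabla f(\hat\bw)\|\le\Delta/(\delta R)+(2\sqrt3+\frac12)L\delta\le\epsilon/6$.

In Algorithm \ref{alg:main} we have $\|\bw_t-\bw_{t'}\|\le2^\ell\delta$, and $\be_t-\be_{t'}$ has mean zero given the past. Hence $\E\|\be_t\|^2\le\E\|\be_{t'}\|^2+L^2\delta^24^\ell/b_\ell$. Since $2^{\ell+1}$ divides $t'$, each level appears at most once when this recursion is unrolled.
\end{IEEEproof}

If the expected number of rounds is at most $\bar K$, we stop the algorithm after $\lceil 6\bar K\rceil$ rounds. Two applications of Markov's inequality then give a success probability of at least $2/3$. It therefore suffices to bound the expected number of rounds.

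\begin{proposition}\label{prop:upper}
Under random access and the reply-only rule, for $Q\ge1$,
\[
K^*\le C\big(N\log N+(d+N^{2/3})Q\big).
\]
If $h<N^{1/3}$, then also $K^*\le C(d+\sqrt{Nh})Q$.
\end{proposition}
\begin{IEEEproof}
Take $b_\ell=6^\ell$, and let $J\ge0$ be the least integer with $6^J>N/64$. Then $\sum_\ell4^\ell/b_\ell\le3$. Level $\ell$ is used at most $R/2^\ell$ times. By Lemma \ref{lem:batch}, the expected number of rounds is at most a constant times
\begin{align}
R\sum_{\ell<J}2^{-\ell}\big(d+N^{2/3}6^{\ell/3}\big)+\big(1+R2^{-J}\big)(d+N\log N). \label{eq:cost}
\end{align}
The series is bounded because $6^{1/3}<2$, and $2^J\ge cN^{0.38}$ because $\log_62>0.38$. This proves the first bound.

If $h<N^{1/3}$, let $\bv_t$ instead be the mean gradient at $\bw_t$ of $b=\lceil768h\rceil$ random devices. Its variance is at most $\Gamma^2/b\le3L^2\delta^2$, and it costs $\mathcal{O}(d+\sqrt{Nh})$ expected rounds. If $b>N/64$, then $N$ is bounded by a universal constant, and we use all devices.
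\end{IEEEproof}

\subsection{A Hard Instance}

We build a chain of hidden directions that must be found in order, following \cite{carmon}. The selectors below resemble the smoothed progress indicator of \cite{arjevani}, and hiding a direction in noise that cancels across devices is the principle of \cite{peng}.

What is new is that the noise is renewed as the algorithm advances. The next direction appears only in the gradient of one shared block $\bz$. There it is covered by masks that are switched on by recently completed links. A gradient computed $H$ stages ago cannot remove these masks. The links have different lengths, so that the variance of the new masks grows like $H^{\log_2(9/4)}$, up to a cap set by $\Gamma$. This exponent exceeds one, which is why no logarithm is lost.

\emph{Profiles.} Fix nonnegative $C^\infty$ functions on $[0,\infty)$ as follows. The first four are nonincreasing and the last is nondecreasing.
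\begin{itemize}
\item $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$.
\item $g=1$ on $[0,\frac14]$ and $g=0$ on $[\frac13,\infty)$.
\item $U$ is constant on $[0,\frac15]$, $U'\le-1$ on $[\frac14,\frac13]$, and $U=0$ on $[\frac12,\infty)$.
\item $\varphi$ is constant on $[0,\frac15]$, $\varphi'=-1$ on $[\frac14,5]$, and $\varphi=0$ on $[6,\infty)$.
\item $\kappa=0$ on $[0,2]$ and $\kappa'=1$ on $[3,\infty)$.
\end{itemize}

\emph{Links.} Let $\beta=7/4$ and $\gamma=3/2$, and fix integers $T\ge1$, $\bar\nu\ge0$ and $D\ge1$. For $j=1,\dots,T$, the \emph{level} $\nu(j)$ is the largest $\nu\le\bar\nu$ such that $2^\nu$ divides $j$. \emph{Cluster} $j$ consists of $2\nu(j)+1$ \emph{links} with lengths
\[
1,\beta,\dots,\beta^{\nu(j)},\dots,\beta,1 .
\]
Number all links consecutively as $i=1,\dots,I$, and let $\lambda_i$ be the length of link $i$. Let $a_j$ and $p_j$ be the first link and the longest link of cluster $j$.

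The model is $\bw=(\bx_1,\dots,\bx_I,\bz)$, with every block in $\mathbb R^D$. Link $i$ has a \emph{key} $\bth_i\in\mathbb R^D$. Define
\begin{gather*}
\bu_i=\bx_i/\lambda_i,\qquad r_i=\|\bu_i-\bth_i\|,\qquad g_i=g(r_i),\\
s_j=\sum_{i<a_j}(1-g_i)^2+g_{a_j}^2,\qquad \tau_j=\chi(32s_j),\qquad P_j=\tau_j\,\chi(\|\bz\|/10)\,\langle\bz,\bth_{a_j}\rangle .
\end{gather*}
The selector $\tau_j$ detects that $a_j$ is the first unfinished link. The global loss is
\begin{align}
F(\bw)={}&\sum_{i=1}^I\lambda_i\big[\kappa(\|\bu_i\|)-A\,U(r_i)\big]-\sum_{i\notin\{a_1,\dots,a_T\}}\lambda_i\,g_{i-1}\,\varphi(r_i)\nonumber\\
&+\frac12\|\bz\|^2-\sum_{j=1}^T\Big[P_j+\tau_j\,g(\|\bz-\bth_{a_j}\|)\,\varphi(r_{a_j})\Big], \label{eq:F}
\end{align}
where the universal constant $A$ is fixed in Appendix \ref{app:inst}. Within a cluster, each finished link pulls the next one toward its key. The first link of a cluster is pulled only after $P_j$ has drawn $\bz$ to its key.

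\emph{Masks.} Split the devices into \emph{teams} of two, with one team of three if $N$ is odd. Give the members of a team the coefficients $\rho_n=1,-1$ or $\rho_n=1,1,-2$. Team $\cC$ has a \emph{mask} $\bze_{\cC,j}\in\mathbb R^D$ for each cluster $j$. Let $j^+$ be the next cluster after $j$ with the same level, and define
\begin{gather}
\tilde s_j=\sum_{j'\le j:\ \nu(j')=\nu(j)}(1-g_{p_{j'}})^2+g_{p_{j^+}}^2,\nonumber\\
M_\cC(\bw)=\sum_{j=1}^T\gamma^{\nu(j)}\,\chi(16\tilde s_j)\,\chi\Big(\frac{\|\bz\|}{20\beta^{\nu(j)}}\Big)\langle\bz,\bze_{\cC,j}\rangle . \label{eq:M}
\end{gather}
The last term of $\tilde s_j$ is omitted if $j^+$ does not exist. We use three kinds of local losses:
\begin{itemize}
\item \emph{plain:} $F_n=F$;
\item \emph{masked:} $F_n=F+\rho_nM_\cC$ for $n\in\cC$;
\item \emph{weighted:} $F_n=F+\sum_j(1-\omega_{n,j})P_j$, where $\omega_{n,j}\in[0,2]$ and $\sum_n\omega_{n,j}=N$.
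\end{itemize}
In each case the average of the $F_n$ is $F$. All keys and masks are drawn independently from $\mathcal N(\mathbf 0,\mathbf I/D)$. The instance is \emph{regular} if all their norms lie in $[0.9,1.1]$. This event has probability tending to one as $D\to\infty$.

\begin{lemma}\label{lem:inst}
There are universal constants $L_0,\Gamma_0,\Delta_0$ such that every regular instance has the following properties.
\begin{enumerate}
\item Each $F_n$ is $L_0$-smooth, and $\|\nabla F_n-\nabla F\|\le\Gamma_0\gamma^{\bar\nu}$ everywhere.
\item $F(\mathbf 0)-\inf F\le\Delta_0T$.
\item $\|\nabla F(\bw)\|>1/5$ whenever $r_i>1/2$ for some $i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:inst}.
\end{IEEEproof}

To meet the assumptions, we rescale:
\begin{align}
f_n(\bw)=\frac{25L_0\epsilon^2}{L}F_n\Big(\frac{L\bw}{5L_0\epsilon}\Big),\qquad T=\Big\lfloor\frac{Q}{25L_0\Delta_0}\Big\rfloor. \label{eq:scale}
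\end{align}
This multiplies gradients by $5\epsilon$. The $f_n$ are $L$-smooth, the gap is at most $\Delta$, and the heterogeneity is at most $5\Gamma_0\gamma^{\bar\nu}\epsilon$, or zero in the plain case. A point with $\|\nabla F\|>1/5$ corresponds to one with $\|\nabla f\|>\epsilon$.

\subsection{Lower Bound}

Partition the rounds $0,1,\dots,K$ into consecutive intervals, called \emph{stages} and numbered from one. Stage $1$ is always $\{0\}$. A job belongs to the stage of the round at whose end it is issued. A result is \emph{fresh} if the server receives it in the stage of its job. The next lemma gives conditions under which an algorithm finishes at most one cluster per stage.

\begin{lemma}\label{lem:stage}
Fix the access sequence and a partition into at most $T$ stages. Suppose that one of the following holds in every run.
\begin{enumerate}
\item The instance is plain, and no result is fresh.
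\item The instance is weighted, and $\omega_{n,j}=0$ for every device $n$ that accesses the channel in stage $j$.
\item The instance is masked, and each stage $j$ has a fixed list of teams $\cC$, with levels $\nu_\cC\le\bar\nu$, such that
\begin{align}
2^{\nu_\cC+1}<j,\qquad\sum_{\cC}\gamma^{-2\nu_\cC}\le\frac18 . \label{eq:budget}
\end{align}
Only listed teams deliver fresh results in stage $j$, and each delivers at most one. Every other result that a listed team $\cC$ delivers by the end of stage $j$ comes from a job of stage at most $j-2^{\nu_\cC+1}$.
\end{enumerate}
Then the probability that the instance is regular and $\|\nabla F(\hat\bw)\|>1/5$ tends to one as $D\to\infty$, uniformly over algorithms.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:stage}.
\end{IEEEproof}

Under the reply-only rule, we strengthen the server by \emph{early disclosure}: it receives the result of each job at the next access of the device's team. The real upload cannot come sooner, so a lower bound with early disclosure also holds without it.

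\begin{lemma}\label{lem:count}
Consider random access and the reply-only rule with early disclosure. For every integer $W\ge1$, there is a partition, depending only on the access sequence, that satisfies condition 3 of Lemma \ref{lem:stage}. Its expected number of stages is at most
\begin{align}
2+\frac KW+C\Big(\frac{KW}{N\gamma^{2\bar\nu}}+\frac{KW^2}{N^2}+\frac{W^2}{N}\Big). \label{eq:count}
\end{align}
If $\bar\nu=0$, no result is fresh.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:count}.
\end{IEEEproof}

Balancing $K/W$ against $KW^2/N^2$ gives $W=N^{2/3}$. This leads to the main result.

\begin{theorem}\label{thm:main}
Consider random access and the reply-only rule under Assumptions \ref{as:smooth}--\ref{as:het}. If $Q\ge Ch$, then $K^*\ge c(d+\sqrt{Nh})Q$, even if the algorithm knows the whole access sequence in advance. Consequently, for $Q\ge CN^{1/3}\log N$,
\begin{align}
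K^*=\Theta\left(\Big(d+\min\Big\{N^{2/3},\ \sqrt N\Big(1+\frac\Gamma\epsilon\Big)\Big\}\Big)\frac{L\Delta}{\epsilon^2}\right),
\end{align}
with universal constants.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

Thus heterogeneity starts to matter at $\Gamma\approx\epsilon$, and its cost stops growing at $\Gamma\approx N^{1/6}\epsilon$.

\section{TDMA and Intentional Delay}\label{sec:id}

Under TDMA, no device ever returns early. Moreover, the order is fixed, so the needed information can be placed on devices whose turn is far away. Both are familiar lower-bound arguments, and Lemma \ref{lem:stage} makes them short.

\begin{theorem}\label{thm:tdma}
Consider TDMA under Assumptions \ref{as:smooth}--\ref{as:het}, and let $Q\ge C$. Under the reply-only rule, $K^*=\Theta((d+N)Q)$ for every $\Gamma\ge0$. With intentional delay, the same holds if $\Gamma\ge C\epsilon$.
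\end{theorem}
\begin{IEEEproof}
The server can hand out a model in $N$ rounds, wait $d$ rounds, and collect all gradients in $N$ rounds. Lemma \ref{lem:descent} then gives the upper bound.

For the lower bound, use \eqref{eq:scale} with $\bar\nu=0$, and cut the rounds $1,\dots,K$ into stages of $V$ rounds. If $K\le(T-1)V$, there are at most $T$ stages. So $K^*>(T-1)V$ whenever a condition of Lemma \ref{lem:stage} holds. Condition 1 holds for $V=d+1$ under either rule, and for $V=N$ under the reply-only rule.

With intentional delay, take $V=\lfloor N/2\rfloor$. Set $\omega_{n,j}=0$ for the devices that access the channel in stage $j$, and give the other devices equal weights. These weights are at most $2$, and condition 2 holds. The heterogeneity is at most $5\Gamma_0\epsilon$.
\end{IEEEproof}

Under random access, intentional delay saves one of the three accesses needed for a gradient difference.

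\begin{proposition}\label{prop:id}
Under random access with intentional delay, for $Q\ge1$,
\[
K^*\le C\big(N\log N+(d+\sqrt N\log^{3/2}N)Q\big).
\]
\end{proposition}
\begin{IEEEproof}
Take $b_\ell=4^\ell\lceil\log_2N\rceil$, and let $J\ge0$ be the least integer with $b_J>N/64$. Then $J\le\lceil\log_2N\rceil$, so $\sum_{\ell<J}4^\ell/b_\ell\le1$. Also $2^J\ge c\sqrt{N/\log N}$. By Lemma \ref{lem:batch}, we may replace $N^{2/3}6^{\ell/3}$ in \eqref{eq:cost} by $\sqrt{Nb_\ell}$, which gives the claim.
\end{IEEEproof}

The same proof applies under the reply-only rule if a job may contain two models and return the difference of their gradients. The restriction to one gradient per upload in Theorem \ref{thm:main} is therefore essential. Table \ref{tab} collects the results. They concern the best algorithm in the worst case, so they do not conflict with the gains that \cite{song} observes for a fixed update rule under TDMA.

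\begin{table}[h]
\centering
\caption{$K^*/Q$ for $\Gamma=\infty$, $d\le\sqrt N$ and $Q\ge C\sqrt N$}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
 & Reply-only & Intentional delay\\ \hline
TDMA & $\Theta(N)$ & $\Theta(N)$\\ \hline
Random access & $\Theta(N^{2/3})$ & $\mathcal{O}(\sqrt N\log^{3/2}N)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

We have determined the high-accuracy minimax complexity of smooth nonconvex asynchronous FL when each upload carries one exact, outdated gradient. With strong heterogeneity and short computation, the factor multiplying $L\Delta/\epsilon^2$ is $N$ under TDMA and $N^{2/3}$ under random access. In this regime, intentional delay improves the exponent under random access but not under TDMA. Our lower bounds use high dimension. Matching bounds for mini-batch noise, multiple local steps and unequal access rates are not addressed here.

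\appendices

\section{Proof of Lemma \ref{lem:batch}}\label{app:batch}

A trial consists of $q$ windows of $V$ rounds, each preceded by $d$ waiting rounds. We take $q=3$ in case 1 and $q=2$ in case 2. A device \emph{succeeds} if it accesses the channel in every window.

Under the reply-only rule, a device receives the first model at its first access in window 1, and the second model, if any, at its first access in window 2. No other jobs are issued. Because of the waiting rounds, a successful device has delivered every requested gradient by the end of the trial. With intentional delay, the server broadcasts the $i$th model just before the waiting rounds of window $i$, with the same effect. If the accesses are known $d+1$ rounds ahead, it suffices to serve only the devices that are about to upload.

For $V\le N$, a device accesses a given window with probability $\pi=1-(1-1/N)^V\ge V/(2N)$. Take $V=\lceil2N(8b/N)^{1/q}\rceil$, which is at most $N$. The number $X$ of successful devices then has mean $N\pi^q\ge8b$. Since $(1-2/N)^V\le(1-1/N)^{2V}$, two given devices both access a window with probability at most $\pi^2$. Hence $\operatorname{Var}X\le\E X$, and Chebyshev's inequality gives $\Pr(X<b)\le4/\E X\le1/2$.

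Repeat the trial until $X\ge b$, and choose $b$ successful devices uniformly. By symmetry, the chosen set is uniform given the past. At most two trials are needed on average.

To obtain $\nabla f$, take $q=2$ and $V=\lceil N\ln(4N)\rceil$. By a union bound, all devices succeed with probability at least $1/2$.

\section{Proof of Lemma \ref{lem:inst}}\label{app:inst}

All profiles are constant near zero, so all the functions are $C^\infty$. The bounds below use Euclidean and operator norms, and they do not depend on $D$, $T$ or $\bar\nu$.

\emph{Selectors.} The gate $g_i$ depends only on $\bx_i$, with $\|\nabla g_i\|\le C/\lambda_i$ and $\|\nabla^2g_i\|\le C/\lambda_i^2$. Let $s$ be a sum of terms $g_i^2$ or $(1-g_i)^2$ over distinct links of length at least $\lambda$. The terms depend on different blocks, so $\|\nabla s\|\le C\sqrt s/\lambda$ and $\|\nabla^2s\|\le C/\lambda^2$. Therefore $\chi(16s)$ and $\chi(32s)$ have gradients bounded by $C/\lambda$ and Hessians bounded by $C/\lambda^2$. Both vanish near any point with $s>1/8$. We use $\lambda=1$ for $s_j$ and $\lambda=\beta^{\nu(j)}$ for $\tilde s_j$.

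For $j<j'$ we have $s_j+s_{j'}\ge g_{a_j}^2+(1-g_{a_j})^2\ge1/2$. If $j<j'$ have the same level, the link $p_{j^+}$ gives $\tilde s_j+\tilde s_{j'}\ge1/2$ in the same way. Thus, near any point, at most one $\tau_j$ is nonzero, and at most one term of each level in \eqref{eq:M} is nonzero.

\emph{Property 1.} Each term in the first line of \eqref{eq:F} depends on one block, or on two adjacent blocks whose lengths differ by a factor $\beta$. Its Hessian is bounded by $C/\lambda_i\le C$. Each block appears in a bounded number of these terms, so their sum has a bounded Hessian. In the last sum of \eqref{eq:F}, only one $j$ contributes near any point. Since $\lambda_{a_j}=1$, both of its terms have bounded value, gradient and Hessian. This proves the property for plain and weighted instances.

In \eqref{eq:M}, the factor $\chi(\|\bz\|/(20\beta^\nu))\langle\bz,\bze\rangle$ has value $\mathcal{O}(\beta^\nu)$, gradient $\mathcal{O}(1)$ and Hessian $\mathcal{O}(\beta^{-\nu})$. By the product rule, level $\nu$ contributes a gradient of norm $\mathcal{O}(\gamma^\nu)$ and a Hessian of norm $\mathcal{O}((\gamma/\beta)^\nu)$. Since $1<\gamma<\beta$, summing over $\nu\le\bar\nu$ gives $\|\nabla M_\cC\|\le C\gamma^{\bar\nu}$ and $\|\nabla^2M_\cC\|\le C$.

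\emph{Property 2.} We have $F(\mathbf 0)\le0$ and $F\ge-C\sum_i\lambda_i$. At most $T/2^\nu$ clusters have level $\nu$, and each has total length at most $C\beta^\nu$. Since $\beta<2$, we get $\sum_i\lambda_i\le CT$.

\emph{Property 3.} Apart from $-A\lambda_iU(r_i)$, the terms of \eqref{eq:F} have a total $\bx_i$-gradient bounded by a universal constant $C_0$ that does not depend on $A$. Set $A=C_0+1$. Then $\|\nabla_{\bx_i}F\|\ge1$ whenever $r_i\in[\frac14,\frac13]$.

Suppose that $\|\nabla F(\bw)\|\le1/5$ and that some $r_i$ exceeds $1/2$. No $r_i$ lies in $[\frac14,\frac13]$, so every $g_i$ and every $\tau_j$ is constant near $\bw$, with value $0$ or $1$. Let $i$ be the first link with $g_i=0$. We claim that
\begin{align}
\nabla_{\bx_i}F=\nabla_{\bu_i}\big[\kappa(\|\bu_i\|)-A\,U(r_i)-\varphi(r_i)\big]. \label{eq:pull}
\end{align}
If $i$ is not the first link of a cluster, this follows from $g_{i-1}=1$.

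If $i=a_j$, then $\tau_j=1$ and the other selectors vanish. Since $\|\nabla_\bz P_j\|\le5\|\bth_i\|\le5.5$, the case $\|\bz\|\ge10$ would give $\|\nabla_\bz F\|\ge4.5$. Hence $\|\bz\|<10$. In this region, $\nabla_\bz F$ is $\bz-\bth_i$ plus a nonnegative multiple of $\bz-\bth_i$, because $g'\le0$ and $\varphi\ge0$. So $\|\bz-\bth_i\|\le1/5$ and $g(\|\bz-\bth_i\|)=1$, which proves \eqref{eq:pull}.

Let $\be=(\bu_i-\bth_i)/r_i$. By \eqref{eq:pull},
\[
\langle\nabla_{\bx_i}F,\be\rangle\ge\kappa'(\|\bu_i\|)\frac{\langle\bu_i,\be\rangle}{\|\bu_i\|}+|\varphi'(r_i)| .
\]
The first term is zero for $\|\bu_i\|\le2$. Otherwise, its fraction is at least $(\|\bu_i\|-1.1)/(\|\bu_i\|+1.1)>0$. If $\frac13<r_i\le5$, the second term equals $1$. If $r_i>5$, then $\|\bu_i\|>3.9$, and the first term exceeds $1/2$. Both cases contradict $\|\nabla F\|\le1/5$.

\section{Proof of Lemma \ref{lem:stage}}\label{app:stage}

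We first bound what noisy observations reveal about one key.

\begin{lemma}\label{lem:gauss}
Let $\bth,\bze_1,\dots,\bze_q$ be independent $\mathcal N(\mathbf 0,\mathbf I/D)$ vectors. Let $\bar\eta_1,\dots,\bar\eta_q>0$ be fixed, with $s=\sum_l\bar\eta_l^2\le1/8$. An observer adaptively makes at most $m$ measurements $\langle\be,\bth\rangle$ with unit vectors $\be$. For each $l$, it may also observe $\bze_l-\eta_l\bth$ once, with an adaptively chosen $|\eta_l|\le\bar\eta_l$. Then all measurements lie in $[-\frac12,\frac12]$ with probability at least $1-C(m+1)/D$.
\end{lemma}
\begin{IEEEproof}
Let $\bxi_l$ and $\bxi_l'$ be further independent $\mathcal N(\mathbf 0,\mathbf I/D)$ vectors, and put $\mathbf Z_l=\bxi_l-\bar\eta_l\bth$. Answer observation $l$ with
\[
(\eta_l/\bar\eta_l)\mathbf Z_l+\sqrt{1-\eta_l^2/\bar\eta_l^2}\;\bxi_l' .
\]
Given $\bth$ and the past, this vector has law $\mathcal N(-\eta_l\bth,\mathbf I/D)$, as does the original answer. The joint law of $\bth$ and the transcript is therefore unchanged. We may now give the observer all $\mathbf Z_l$ and $\bxi_l'$ at the start.

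Write $\bth=\boldsymbol\mu+\bth'$ with $\boldsymbol\mu=\E[\bth\mid\mathbf Z_1,\dots,\mathbf Z_q]$. By Gaussian conditioning, $\boldsymbol\mu\sim\mathcal N(\mathbf 0,\frac{s}{(1+s)D}\mathbf I)$, and $\bth'\sim\mathcal N(\mathbf 0,\frac{1}{(1+s)D}\mathbf I)$ is independent of the given vectors. Since $s/(1+s)\le1/9$, Chebyshev's inequality gives $\Pr(\|\boldsymbol\mu\|>0.4)\le C/D$.

Measuring $\bth$ is now equivalent to measuring $\bth'$. Orthonormalize the measurement directions in the order of their use. Given the past, the coordinate of $\bth'$ along each new direction is a centered Gaussian of variance at most $1/D$. So the projection of $\bth'$ onto their span has mean square at most $m/D$, and its norm exceeds $0.1$ with probability at most $100m/D$. Outside these two events, every measurement has absolute value at most $0.4+0.1$.
\end{IEEEproof}

\emph{The ideal run.} Fix the seed of the algorithm, and treat $\hat\bw$ as a job of the last stage. Define $F_n^{[j]}$ from $F_n$ by replacing the following quantities with zero: $g_i$ and $U(r_i)$ for all $i\ge a_j$, and $g(\|\bz-\bth_{a_j}\|)$. Then $\tau_{j'}$ vanishes for $j'>j$, and $\chi(16\tilde s_{j'})$ vanishes for $j'\ge j$. Consequently, $F_n^{[j]}$ involves no key $\bth_i$ with $i>a_j$ and no mask of a cluster $j'\ge j$. It involves $\bth_{a_j}$ only through
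\[
P_j=B(\bw)\langle\bz,\bth_{a_j}\rangle,\qquad B=\tau_j\,\chi(\|\bz\|/10)\in[0,1],
\]
where $B$ no longer depends on $\bth_{a_j}$.

In the \emph{ideal run}, each job of stage $j$ is answered with $\nabla F_n^{[j]}$. Call such a job \emph{safe} if $r_i>1/2$ for all $i\ge a_j$ and $\|\bz-\bth_{a_j}\|>1/2$. Near a safe job, $F_n=F_n^{[j]}$. If all jobs of the ideal run are safe, then by induction over the rounds the real run coincides with it. On a regular instance, Lemma \ref{lem:inst} then gives $\|\nabla F(\hat\bw)\|>1/5$.

If $\|\bth\|\ge0.9$ and $|\langle\be,\bth\rangle|\le1/2$ for a unit vector $\be$, every multiple of $\be$ is at distance at least $\sqrt{0.56}>1/2$ from $\bth$. It therefore suffices to bound by $1/2$ the inner products of the keys with the directions of the relevant blocks. The number of jobs, stages and links does not depend on $D$, so we may treat one stage $j$ and one link $i\ge a_j$ at a time.

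\emph{Unseen keys.} If $i>a_j$, the ideal run up to the end of stage $j$ does not depend on $\bth_i$, and Lemma \ref{lem:gauss} applies with $q=0$. Under condition 1 or 2, the same is true for $i=a_j$.

\emph{The masked key.} It remains to treat $\bth=\bth_{a_j}$ under condition 3. Let $j_\nu$ be the last cluster before $j$ with level $\nu$, when there is one. Any $2^{\nu+1}$ consecutive clusters include one of level $\nu$. So for a listed team $\cC$ and $\nu=\nu_\cC$, the cluster $j_\nu$ exists and $j_\nu\ge j-2^{\nu+1}$. Call $\bze_\cC=\bze_{\cC,j_\nu}$ the \emph{reserved mask} of this team.

Up to the end of stage $j$, the results of this team other than its fresh result of stage $j$ come from stages at most $j-2^{\nu+1}$. They involve only masks of clusters strictly before $j-2^{\nu+1}$. Hence the reserved mask enters at most one result by the end of stage $j$, namely that fresh result. Likewise, $\bth$ enters only the fresh results of stage $j$. Condition on all keys and masks except $\bth$ and the reserved masks. Consider a fresh result of stage $j$ from a device $n\in\cC$ at a model $\bw$.

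If $s_j>1/16$ or $\|\bz\|>20$, then $B$ vanishes near $\bw$. The result is then determined by $\bw$ and $\bze_\cC$, which is an observation with $\eta=0$.

Otherwise, $s_j\le1/16$ and $\|\bz\|\le20$. Every existing $j_\nu$ has $\tilde s_{j_\nu}\le s_j\le1/16$, because the gates from $a_j$ on are zero. Both cutoffs of its term in \eqref{eq:M} then have value one and gradient zero, and the other terms of its level vanish near $\bw$. Thus
\[
\nabla M_\cC(\bw)=\Big(\mathbf 0,\dots,\mathbf 0,\ \sum_\nu\gamma^\nu\bze_{\cC,j_\nu}\Big).
\]
Up to terms that are known after the conditioning, the result equals
\[
-\langle\bz,\bth\rangle\nabla B(\bw)+\Big(\mathbf 0,\dots,\mathbf 0,\ \rho_n\gamma^{\nu_\cC}(\bze_\cC-\eta\bth)\Big),\qquad \eta=\frac{B(\bw)}{\rho_n\gamma^{\nu_\cC}} .
\]
Here $|\eta|\le\gamma^{-\nu_\cC}$, and $\eta$ is determined by the past.

The ideal run up to the end of stage $j$ can therefore be carried out by an observer as in Lemma \ref{lem:gauss}, with $\bar\eta_\cC=\gamma^{-\nu_\cC}$. For every job of stage $j$, this observer measures $\bth$ along $\bz$ and along $\bx_{a_j}$, when these are nonzero. By \eqref{eq:budget}, all measurements lie in $[-\frac12,\frac12]$ with probability tending to one. A union bound over $j$ and $i$ completes the proof.

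\section{Proof of Lemma \ref{lem:count}}\label{app:count}

For a round $k\ge1$, let $k'$ be the previous access of the team of $n_k$, and let $k''$ be the access before $k'$. Each is set to $0$ if it does not exist. With early disclosure, round $k$ delivers only results of jobs issued in round $k'$.

\emph{The partition.} Let $H_k=\lfloor(k'-k'')/W\rfloor$. If $H_k\ge2$, let $\nu_k$ be the largest $\nu\le\bar\nu$ with $2^{\nu+1}\le H_k$. Define the cost
\[
y_k=\begin{cases}0&\text{if }k'=0\text{ or }k-k'\ge W,\\ 1&\text{otherwise, if }H_k<2,\\ \gamma^{-2\nu_k}&\text{otherwise.}\end{cases}
\]
After stage $1$, form the stages greedily. Extend each stage as long as it has at most $W$ rounds and its rounds other than the first have total cost at most $1/8$.

Consider a greedy stage that is shorter than $W$ and is not the last. Its rounds other than the first, together with the first round of the next stage, cost more than $1/8$. These sets of rounds are disjoint for different stages. So the number of stages is at most
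\begin{align}
2+K/W+8\sum_{k=1}^Ky_k . \label{eq:greedy}
\end{align}

\emph{Condition 3.} A result in round $k$ can be fresh only if $k'$ and $k$ lie in the same stage $j$. Then $k'\ge1$, $k-k'<W$, and $k$ is not the first round of the stage. Hence $0<y_k\le1/8$, which forces $H_k\ge2$ and $y_k=\gamma^{-2\nu_k}$. This is impossible if $\bar\nu=0$. It also shows that no team has three accesses in one stage, since the third would have $H_k=0$.

For each such $k$, list the team of $n_k$ with level $\nu_k$. The sum in \eqref{eq:budget} is at most $1/8$ by construction. The rounds $k'',\dots,k'$ number more than $H_kW$, so they meet at least $H_k+1$ stages. The stage $j''$ of $k''$ therefore satisfies
\[
1\le j''\le j-H_k\le j-2^{\nu_k+1}.
\]
All other results that the team delivers by the end of stage $j$ were issued no later than round $k''$. This proves condition 3.

\emph{Expected cost.} Let $\alpha=\log_2\gamma^2>1$ and $\psi(x)=\min\{1,(4/x)^\alpha\}$. If $H_k\ge2$ and $\nu_k<\bar\nu$, then $2^{\nu_k+2}\ge H_k+1>(k'-k'')/W$. Hence, in every case,
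\[
y_k\le\mathbf 1\{k'\ge1,\ k-k'<W\}\Big(\gamma^{-2\bar\nu}+\psi\Big(\frac{k'-k''}{W}\Big)\Big).
\]
Since $\alpha>1$, we have $\sum_{b\ge1}\psi(b/W)\le W\int_0^\infty\psi(x)\,dx\le CW$.

Given $n_k$, each earlier round belongs to its team independently with probability at most $3/N$. So $k'$ takes a given positive value with probability at most $3/N$, and $(k',k'')$ takes a given pair of positive values with probability at most $9/N^2$. The contributions to $\sum_k\E y_k$ are as follows.
\begin{itemize}
\item The term $\gamma^{-2\bar\nu}$ contributes at most $K\cdot W\cdot(3/N)\gamma^{-2\bar\nu}$.
\item The term $\psi$ with $k''\ge1$ contributes at most $K\cdot W\cdot(9/N^2)\cdot CW$.
\item The term $\psi$ with $k''=0$ contributes at most $W\cdot(3/N)\sum_{k'\ge1}\psi(k'/W)\le CW^2/N$.
\end{itemize}
Substituting these into \eqref{eq:greedy} gives \eqref{eq:count}.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

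Use the scaling \eqref{eq:scale}. Let $\bar\nu$ be the largest nonnegative integer with $(5\Gamma_0\gamma^{\bar\nu})^2\le h-1$, and take the masked instance. If there is no such integer, take $\bar\nu=0$ and the plain instance. In both cases, every regular instance satisfies Assumptions \ref{as:smooth}--\ref{as:het}, and $\gamma^{2\bar\nu}\ge ch$.

Let $W=\lceil\sqrt{Nh}\rceil$. Then $W^2\le4Nh$, and $W^3\le8N^2$ because $h\le N^{1/3}$. By Lemma \ref{lem:count}, the expected number of stages is at most $C(K/W+h)$. If $Q$ is at least a sufficiently large constant times $h$ and $K\le cWQ$ for a sufficiently small $c$, this is at most $T/10$. With probability at least $0.9$ over the access sequence, there are then at most $T$ stages.

Apply Lemma \ref{lem:stage} to each such sequence. That lemma fixes the sequence, so the algorithm may depend on it. For large $D$, every algorithm has probability at least $0.8$ of facing a regular instance and returning a point with $\|\nabla f(\hat\bw)\|>\epsilon$. The instance is independent of the access sequence and of the seed. Hence, on some fixed regular instance, the algorithm fails with probability at least $0.8$. This proves $K^*\ge c\sqrt{Nh}\,Q$.

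Next take the plain instance, no early disclosure, and stages of $d+1$ rounds. No result is fresh, so Lemma \ref{lem:stage} gives $K^*>(T-1)(d+1)\ge cdQ$. The larger of the two bounds is at least $c(d+\sqrt{Nh})Q$.

Finally, if $Q\ge CN^{1/3}\log N$, then $N\log N=\mathcal{O}(N^{2/3}Q)$. Proposition \ref{prop:upper} then gives the matching upper bound, both for $h=N^{1/3}$ and for $h<N^{1/3}$.

\end{document}
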